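\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\DC}{\textnormal{\textsc{DoubleCoverage}}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\up}{\operatorname{up}}

\title{A Counting Analysis of Double Coverage\\
for the $k$-Taxi Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two known competitive ratios of \DC{} for the
hard $k$-taxi problem. The first is
$\sum_{h=1}^{\min\{k,d\}}\binom kh$, on layered HSTs of depth $d$ with
requests at leaves. The second is $2k\sum_{j=0}^{d-1}(k-1)^j-1$, for
$k\ge2$, on finite weighted trees of depth $d$ with requests at
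vertices. Buchbinder, Coester, and Naor (2023) proved these bounds by
dual fitting, and Lalani (2026) reproved them with weighted potentials.

We use the classical matching argument once, to bound the time during
which no online taxi moves away from the root. At all other times,
every ascent is accompanied by a descent on an edge of smaller depth.
Counting distances by depth then gives a one-line recurrence in each
setting, and solving it gives the ratio.
\end{abstract}

\section{Introduction}

In the $k$-server problem, points of a metric space are requested one
after another, and an online algorithm must bring one of its $k$
servers to each of them while travelling as little as possible. The
\DC{} algorithm is $k$-competitive on the line, as shown by Chrobak,
Karloff, Payne, and Vishwanathan~\cite{CKPV91}, and on trees, as shown
by Chrobak and Larmore~\cite{CL91}.

The $k$-taxi problem of Fiat, Rabani, and Ravid~\cite{FRR90} adds a
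destination to each request. In its \emph{hard} version, the ride from
pickup to destination is free. Coester and Koutsoupias~\cite{CK19}
proved a deterministic lower bound of $2^k-1$, which already holds on
hierarchically well-separated trees (HSTs). Coester, Huang, and
Poon~\cite{CHP26} have recently obtained a deterministic ratio of
$81^{k-1}$ on all metrics, with an algorithm different from \DC{}.

Buchbinder, Coester, and Naor~\cite{BCN23} showed that the competitive
ratio of \DC{} for hard $k$-taxi is at most
\[
c_{k,d}=\sum_{h=1}^{\min\{k,d\}}\binom kh
\]
on the leaves of a layered HST of depth $d$, and at most
\begin{equation}\label{eq:Md}
M_d=2k\sum_{j=0}^{d-1}(k-1)^j-1=
\begin{cases}
4d-1,&k=2,\\[2pt]
\dfrac{2k(k-1)^d-3k+2}{k-2},&k\ge3,
\end{cases}
\end{equation}
on the vertices of a finite weighted tree of depth $d$. They fit a
solution to a dual linear program in reverse time. Lalani~\cite{Lal26}
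replaced the dual by potential functions. That proof writes the
minimum matching distance as an integral of cut differences and
analyses their signs. On HSTs it combines three potentials, one of
which has a coefficient for every rank and layer. On general trees it
weights the integrand by two coefficient sequences, whose properties
are imported from~\cite{BCN23}.

\paragraph*{Our Contributions.}
We prove both bounds, with the same ratios and under the same
assumptions, by counting movement over the whole request sequence. The
argument rests on three facts.
\begin{enumerate}
\item While one online taxi descends, all other moving taxis ascend on
deeper edges.
\item The total time $\tau$ during which no online taxi descends is at
most the upward distance travelled by the optimum, plus a constant.
\item Ascent and descent balance on the top $\ell$ levels of the tree.
On an HST this holds for the $i$ highest online taxis. On a general
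tree it holds for the difference between the two algorithms.
\end{enumerate}
The first fact charges each ascent to $\tau$ or to a descent higher in
the tree. The third turns that descent back into ascent, which gives a
recurrence. No coefficients have to be chosen or verified, and no
duality, integral formula or sign analysis is needed. The paper is
self-contained. Section~\ref{sec:server}, which is not used later,
derives the $k$-server bound from the same estimate on $\tau$.

Several ingredients come from earlier work. The first fact is a form
of~\cite[Observation~7]{BCN23} and is also used in~\cite{Lal26}. The
second appears in dual form as~\cite[Lemma~9]{BCN23}, and its
single-step version is equivalent to the matching estimate
in~\cite{Lal26}, credited there to Bansal et al.~\cite{BEJKP18}. We
prove it by the exchange argument of~\cite{CL91}, which was used for
taxis in~\cite{CK19}, applied to a one-sided matching cost
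(see~\cite{BC21} for another use of such a cost). Ranking taxis by
height, truncating heights at a level, and the recurrence for
$c_{k,d}$ are from~\cite[Section~4.3]{BCN23}. That relocation cancels
in online-minus-offline differences is central to~\cite{Lal26}. What
we add is the pair of recurrences for total distances in
Lemmas~\ref{lem:hst} and~\ref{lem:tree}, which replace the weighted
potentials.

\section{Preliminaries}

\subsection{Trees and the Hard $k$-Taxi Problem}

Let $T$ be a finite tree with root $\rho$ and positive edge lengths.
We regard edges as intervals, so a taxi may stop inside one. The path
between points $x$ and $y$ is $[x,y]$, and its length is $\dist(x,y)$.
A taxi \emph{ascends} when it moves towards $\rho$ and \emph{descends}
when it moves away from $\rho$. The \emph{depth} of a vertex is the
number of edges between it and $\rho$. An edge has the depth of its
lower endpoint, and the largest depth $d\ge1$ is the depth of $T$.

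A request is a pair $(r,s)$ of vertices. An algorithm with $k$ taxis
moves them until one is at the pickup $r$, and pays the total distance
moved. That taxi is then \emph{relocated} to $s$ for free. Relocation
never counts as movement, ascent or descent. The $k$-server problem is
the case in which $r=s$ in every request.

Fix a finite request sequence and an optimal offline solution. Let $X$
and $Y$ be the current multisets of online and offline positions. We
split the two total costs into ascent and descent:
\[
\ALG=\ALG^\uparrow+\ALG^\downarrow,\qquad
\OPT=\OPT^\uparrow+\OPT^\downarrow .
\]
Within each request we let the offline taxis move first, the online
taxis move second, and the two relocations happen together at the end.

We write $F\lesssim G$ if $F\le G+C$ for a constant $C$ depending only
on $T$ and $k$, and $F\approx G$ if $F\lesssim G$ and $G\lesssim F$.
To prove $\mu$-competitiveness, it suffices to show
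$\ALG\lesssim\mu\OPT$. The number of such relations that we combine
depends only on $k$ and $d$, so no constant grows with the request
sequence.

\subsection{DoubleCoverage}

Given a pickup $r$, an online taxi at $x$ is \emph{obstructed} if
another online taxi lies on $[x,r]$. As an exception, if all online
taxis on $[x,r]$ are at $x$, one of them is declared unobstructed.
Until some taxi is at $r$, \DC{} drives all unobstructed taxis towards
$r$ at unit speed. Time runs only during this movement.

\section{Steps and the Time Without Descent}

\subsection{The Geometry of a Step}

An obstructed taxi stays obstructed until the pickup is reached,
because the taxi in front of it never leaves its path to $r$. Each
taxi therefore travels an initial part of that path and then stops.
Cutting time whenever a taxi stops or reaches a vertex divides the
movement into finitely many \emph{steps}. In a step of duration
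$\delta$, the \emph{movers} are the taxis that are unobstructed at its
start, and each of them ascends or descends a distance $\delta$ along
a single edge.

\begin{lemma}[cf.~{\cite[Observation~7]{BCN23}}]\label{lem:geometry}
The following hold in every step.
\begin{enumerate}
\item[(a)] The path from any online taxi to $r$ contains a mover.
\item[(b)] If a mover descends on an edge of depth $\ell$, then every
other mover ascends on an edge of depth greater than $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the occupied point of the path that is nearest to $r$ holds
an unobstructed taxi.

For (b), take a time in the interior of the step. Let $x$ be the
descending mover and $v$ the lower endpoint of its edge. The vertex
$r$ lies in the subtree rooted at $v$. If another online taxi $x'$ is
outside this subtree, its path to $r$ enters the subtree along the
edge of $x$. Then $x\in[x',r]$ or $x'\in[x,r]$, so $x$ and $x'$ cannot
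both move. Hence all other movers are in the subtree, on edges deeper
than that of $x$. None of them descends, since the same argument would
then place $x$ deeper still.
\end{proof}

\subsection{The Upward Matching}

Let $\tau$ be the total duration, over all requests, of the steps in
which no mover descends.

\begin{lemma}[cf.~{\cite[Lemma~9]{BCN23}}]\label{lem:time}
We have $\tau\lesssim\OPT^\uparrow$.
\end{lemma}

\begin{proof}
The distance ascended on the way from $x$ to $y$ is
\[
\up(x,y)=\tfrac12\bigl(\dist(x,y)+\dist(\rho,x)-\dist(\rho,y)\bigr).
\]
This formula shows that $\up(x,z)\le\up(x,y)+\up(y,z)$, with equality
if $y\in[x,z]$. Let $\Phi\ge0$ be the minimum cost of a perfect
matching between $X$ and $Y$, where matching $x\in X$ to $y\in Y$
costs $\up(x,y)$.

Suppose that a minimum matching contains pairs $(x,y)$ and $(x',y')$
with $x'\in[x,y]$. Exchanging partners gives another minimum matching,
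because
\begin{equation}\label{eq:exchange}
\begin{aligned}
\up(x',y)+\up(x,y')
&\le\up(x',y)+\up(x,x')+\up(x',y')\\
&=\up(x,y)+\up(x',y').
\end{aligned}
\end{equation}
We now follow $\Phi$ through a request $(r,s)$.

\emph{Offline movement.}
By the triangle inequality for $\up$, the value of $\Phi$ grows by at
most the distance that the offline taxis ascend.

\emph{Online movement.}
Consider a step of duration $\delta$ with $b$ descending movers. By
Lemma~\ref{lem:geometry}(a) and~\eqref{eq:exchange}, some minimum
matching at the start of the step pairs an offline taxi at $r$ with a
mover. Keep this matching during the step. When a mover goes from $x$
to $\tilde x$, the cost of its pair grows by at most
$\up(\tilde x,x)$, which is $\delta$ if it descends and $0$ if it
ascends. The mover paired with $r$ does better by $\delta$: since
$\tilde x\in[x,r]$, the cost of its pair changes by
$-\up(x,\tilde x)=\up(\tilde x,x)-\delta$. Thus $\Phi$ changes by at
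most $(b-1)\delta$. By Lemma~\ref{lem:geometry}(b) we have $b\le1$, so
$\Phi$ does not grow, and it drops by at least $\delta$ if $b=0$.

\emph{Relocation.}
Both serving taxis are at $r$, so by~\eqref{eq:exchange} some minimum
matching pairs them. This pair costs zero before and after the
relocation, so $\Phi$ does not grow.

Summing over the request sequence gives
\begin{equation}\label{eq:time}
\tau\le\OPT^\uparrow+\Phi_{\mathrm{start}}-\Phi_{\mathrm{end}},
\end{equation}
and $\Phi_{\mathrm{start}}$ is at most $k$ times the diameter of $T$.
\end{proof}

\section{The $k$-Server Problem on Trees}\label{sec:server}

As a first application we recover the classical bound, using the sum
$P$ of the distances between all pairs of online servers as
in~\cite{CL91}.

\begin{theorem}[\cite{CL91}]
\DC{} is $k$-competitive for the $k$-server problem on the vertices of
a finite weighted tree.
\end{theorem}

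\begin{proof}
Consider the interior of a step of duration $\delta$ with $a$ movers.
The path from each server to $r$ contains exactly one mover, by
Lemma~\ref{lem:geometry}(a) and because movers are unobstructed. If
mover $i$ lies on $n_i$ of these paths, including its own, then it
moves away from $n_i-1$ servers and towards the other $k-n_i$. As
$\sum_i n_i=k$, the step changes $P$ by $2k\delta-(k+1)a\delta$.

The step costs $a\delta$ add up to $\ALG$. By
Lemma~\ref{lem:geometry}(b), the durations add up to
$\tau+\ALG^\downarrow$. Since $P$ is bounded,
$(k+1)\ALG\approx2k(\tau+\ALG^\downarrow)$. Without relocation, the
total ascent and descent of each server differ by at most the diameter
of $T$, so $2\ALG^\downarrow\approx\ALG$ and
$2\OPT^\uparrow\approx\OPT$. Lemma~\ref{lem:time} now gives
$\ALG\approx2k\tau\lesssim k\OPT$.
\end{proof}

\section{The $k$-Taxi Problem on HSTs}

\subsection{Counting by Rank and Depth}

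We work with \emph{layered} HSTs, as in~\cite{BCN23,Lal26}: all leaves
have depth $d$, edges of equal depth have equal length, and all
pickups and destinations are leaves. The geometric decrease of the
edge lengths in an HST plays no role. Let $W_\ell$ be the distance
from $\rho$ to the vertices of depth $\ell$.

Give the online taxis \emph{ranks} $1,\ldots,k$ in order of their
current distances $h_1\le\cdots\le h_k$ from the root. Within a step,
each taxi's distance from the root is an affine function of time.
After finitely many further cuts, we may thus keep the ranks fixed in
each step. For $0\le i\le k$ and $0\le\ell\le d$, let $U_{i,\ell}$ be
the total distance ascended on edges of depth at most $\ell$ by taxis
whose rank at the time is at most $i$. Define $D_{i,\ell}$ in the same
way for descent. Both vanish if $i=0$ or $\ell=0$.

The sum $\sum_{j\le i}\min\{h_j,W_\ell\}$ is unaffected by relocation,
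since all leaves are equally far from the root. Its net change over
the request sequence is therefore $D_{i,\ell}-U_{i,\ell}$. Likewise,
the net change of $\sum_{y\in Y}\dist(\rho,y)$ is
$\OPT^\downarrow-\OPT^\uparrow$. Both sums stay in $[0,kW_d]$, so
\begin{equation}\label{eq:hst-balance}
D_{i,\ell}\approx U_{i,\ell},\qquad
\OPT^\downarrow\approx\OPT^\uparrow .
\end{equation}

\begin{lemma}\label{lem:hst}
For $1\le i\le k$ and $1\le\ell\le d$,
\[
U_{i,\ell}\le U_{i-1,\ell}+D_{i-1,\ell-1}+\tau .
\]
\end{lemma}

\begin{proof}
The difference $U_{i,\ell}-U_{i-1,\ell}$ is the total duration of the
steps in which the taxi of rank $i$ ascends on an edge of depth at
most $\ell$. Those in which no taxi descends last at most $\tau$ in
total. In each of the others, Lemma~\ref{lem:geometry}(b) puts the
descending taxi on an edge of smaller depth than that of the taxi of
rank $i$, and hence closer to the root. It thus has rank at most $i-1$
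and descends on an edge of depth at most $\ell-1$. So these steps last
at most $D_{i-1,\ell-1}$ in total.
\end{proof}

\subsection{Solving the Recurrence}

\begin{theorem}[\cite{BCN23}]\label{thm:hst}
For hard $k$-taxi with requests at the leaves of a layered HST of
depth $d$, the competitive ratio of \DC{} is at most
$c_{k,d}=\sum_{h=1}^{\min\{k,d\}}\binom kh$. This equals $2^k-1$ when
$d\ge k$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hst} and~\eqref{eq:hst-balance} give the first relation
below, and Pascal's rule gives the second:
\[
U_{i,\ell}\lesssim U_{i-1,\ell}+U_{i-1,\ell-1}+\tau,
\qquad
c_{i,\ell}=c_{i-1,\ell}+c_{i-1,\ell-1}+1 .
\]
Both arrays vanish when $i=0$ or $\ell=0$, so
$U_{i,\ell}\lesssim c_{i,\ell}\,\tau$ by induction on $i$.
By~\eqref{eq:hst-balance} and Lemma~\ref{lem:time},
\[
\ALG=U_{k,d}+D_{k,d}\lesssim2c_{k,d}\,\tau
\lesssim2c_{k,d}\OPT^\uparrow\approx c_{k,d}\OPT .\qedhere
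\]
\end{proof}

\section{The $k$-Taxi Problem on General Weighted Trees}

\subsection{Counting by Depth}

Now let the edge lengths be arbitrary, and allow requests at all
vertices. A relocation can change a taxi's distance from the root, so
ascent and descent need not balance for either algorithm. However, the
two algorithms undergo the same relocations, so their imbalances
agree.

For $0\le\ell\le d$, let $U_\ell$ and $D_\ell$ be the total distances
ascended and descended by the online taxis on edges of depth at most
$\ell$. Let $U_\ell^*$ and $D_\ell^*$ be the corresponding offline
distances. All four vanish for $\ell=0$. Write $w_\ell(x)$ for the
length of the part of $[\rho,x]$ that lies on edges of depth at most
$\ell$. The quantity
\[
E_\ell=\sum_{x\in X}w_\ell(x)-\sum_{y\in Y}w_\ell(y)
\]
is bounded, and it is unaffected by relocation, which adds
$w_\ell(s)-w_\ell(r)$ to both sums. Its net change is therefore
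$(D_\ell-U_\ell)-(D_\ell^*-U_\ell^*)$, and we obtain
\begin{equation}\label{eq:tree-balance}
D_\ell+U_\ell^*\approx U_\ell+D_\ell^* .
\end{equation}

\begin{lemma}\label{lem:tree}
For $1\le\ell\le d$,
\[
U_\ell\le k\tau+(k-1)D_{\ell-1}.
\]
\end{lemma}

\begin{proof}
Steps in which no taxi descends contribute at most $k\tau$ to
$U_\ell$. In any other step that contributes, at most $k-1$ taxis
ascend, and by Lemma~\ref{lem:geometry}(b) the descending taxi is on
an edge of depth at most $\ell-1$. These steps last at most
$D_{\ell-1}$ in total.
\end{proof}

\subsection{Solving the Recurrence}

\begin{theorem}[\cite{BCN23}]\label{thm:tree}
Let $k\ge2$. For hard $k$-taxi with requests at the vertices of a
finite rooted weighted tree of depth $d\ge1$, the competitive ratio of
\DC{} is at most the number $M_d$ in~\eqref{eq:Md}. For fixed $d$,
this is $O(k^d)$.
\end{theorem}

\begin{proof}
Put $S_\ell=U_\ell+D_\ell^*$. By~\eqref{eq:tree-balance},
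\[
D_\ell\lesssim S_\ell,\qquad
\ALG+\OPT=(U_d+D_d^*)+(D_d+U_d^*)\lesssim2S_d .
\]
For $\ell\ge1$, Lemmas~\ref{lem:tree} and~\ref{lem:time} give
\[
S_\ell\lesssim k\OPT^\uparrow+(k-1)D_{\ell-1}+\OPT^\downarrow
\lesssim k\OPT+(k-1)S_{\ell-1}.
\]
Since $S_0=0$, it follows that
$S_d\lesssim k\sum_{j=0}^{d-1}(k-1)^j\,\OPT$. Hence
$\ALG\lesssim2S_d-\OPT\lesssim M_d\OPT$.
\end{proof}

\begin{remark}
If both algorithms start in the same configuration, on leaves in the
HST case, then Theorems~\ref{thm:hst} and~\ref{thm:tree} hold with no
additive constant. In both cases $\Phi_{\mathrm{start}}=0$
in~\eqref{eq:time}.

On an HST, the sum $\sum_{j\le i}\min\{h_j,W_\ell\}$ starts at its
maximum, so $D_{i,\ell}\le U_{i,\ell}$. The optimum may be assumed to
move taxis only from leaf to leaf, so $2\OPT^\uparrow=\OPT$.

On a general tree, $E_\ell$ starts at zero and ends at most at
$\Phi_{\mathrm{end}}$, because $w_\ell(x)-w_\ell(y)\le\up(x,y)$. Also
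$k\tau+\Phi_{\mathrm{end}}\le k\OPT^\uparrow$ by~\eqref{eq:time}. If
we add $\Phi_{\mathrm{end}}$ to $S_\ell$ for each $\ell\ge1$, every
$\lesssim$ in the last proof therefore becomes $\le$.
\end{remark}

\end{document}
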